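# Universal confidence ellipsoids for the high-order least-squares estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much a confidence ellipsoid for the least-squares ARX estimate needs to know about the system that produced the data. For a model with $n$ lags, we show that a stable and inversely stable system, which need not belong to the model class, costs no more than $O(\log n)$ additional lags fitted to white noise. This gives ellipsoids that are valid for every number $N$ of data points, and whose coverage tends to the nominal value whenever $n\to\infty$ and $n\log n/N\to0$. In this range the law of the ellipsoid statistic is asymptotically the same for all systems and for a wide class of noise distributions, but it is not always the chi-square law. The classical ellipsoid has the nominal limiting coverage if and only if $n=o(N^{2/3})$, even when the noise variance is known. Dividing the residual sum of squares by $N-7n/4$ instead of $N-2n$ extends its validity to $n=o(N^{4/5})$.

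*Keywords:* System identification; Least squares; High-order ARX models; Confidence ellipsoids; Universality

## 1. Introduction

Weyer and Campi (2002) derived non-asymptotic confidence ellipsoids for an ARX model fitted to a system outside the model class. Their ellipsoids have nearly the shape given by asymptotic theory, but their size depends strongly on the order, poles and zeros of the system. The classical chi-square threshold depends on none of these. It is natural to ask which picture is correct when the model order $n$ is not negligible compared with the number of data points $N$. We show that at high orders the right threshold does not depend on the system, and that from $n\approx N^{2/3}$ onwards it is not the chi-square threshold either.

Models of growing order have been studied by Berk (1974), Lewis and Reinsel (1985) and Ljung and Wahlberg (1992), whose distributional results need at least $n^3/N\to0$. Gupta and Seo (2023) obtain limit laws for Wald statistics with a growing number of restrictions, again under $n^3/N\to0$ for autoregressions. Liu, Wang, and Mu (2026) obtain convergence rates under $n^2\log n/N\to0$. These works allow more general noise than we do. The bound of Weyer and Campi (2002) is informative only for $n=O(\sqrt N)$. Our limit law holds for $n\log n/N\to0$.

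Martingale methods give non-asymptotic ellipsoids whose size is right up to constant or logarithmic factors, see e.g. Abbasi-Yadkori, Pál, and Szepesvári (2011), Ziemann et al. (2023) and Simpson, Baumgärtner, Köhler, and Diehl (2026). To attain the nominal coverage, however, the threshold must be right up to a factor $1+o(n^{-1/2})$. Sign-perturbed sums (Carè, Weyer, Csáji, & Campi, 2024) give exact coverage when the system is in the model class, with regions that are in general not ellipsoids.

The exponent $2/3$ is known from likelihood ratio tests with independent observations (Portnoy, 1988; He, Meng, Zeng, & Xu, 2021). Here it appears for a statistic that is exactly chi-square, at every order, in Gaussian regression with exogenous regressors. It is therefore an effect of the dynamics. Departures of high-order autoregressions from asymptotic theory were described empirically by Broersen and Wensink (1993).

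We use two tools. The first is a comparison of the space spanned by the regressors with spaces spanned by lagged white noise. It rests on filter truncation, which has been standard since Berk (1974). The second is the cumulant expansion of Leonov and Shiryaev (1959), combined with lattice point counting of the kind used for random Toeplitz matrices by Bryc, Dembo, and Jiang (2006).

Section 2 describes the setting. Section 3 gives the non-asymptotic ellipsoid (Theorem 1), the universal limit law (Theorem 2), and the coverage of the new and the classical ellipsoids (Corollary 3 and Theorem 4). The appendices contain the proof of Theorem 2.

## 2. Identification setting

### 2.1. The data generation mechanism

The data are the stationary solution of

$$y(t)=G_0u(t)+H_0e(t),\qquad u(t)=V_0w(t),\tag{1}$$

where $G_0$ is strictly causal, $H_0$ and $V_0$ are monic, and $e$ and $w$ are white with variances $\sigma_e^2$ and $\sigma_w^2$. Put $z=[y,u]^{\mathrm T}$ and $\xi=[e/\sigma_e,\,w/\sigma_w]^{\mathrm T}$. Then

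$$z(t)=\sum_{k\ge0}M_k\xi(t-k),\qquad \xi(t)=\sum_{k\ge0}W_kz(t-k),\tag{2}$$

where $M_k$ and $W_k$ are the impulse responses of

$$M=\begin{bmatrix}\sigma_eH_0&\sigma_wG_0V_0\\0&\sigma_wV_0\end{bmatrix},\qquad 
W=M^{-1}=\begin{bmatrix}1/(\sigma_eH_0)&-G_0/(\sigma_eH_0)\\0&1/(\sigma_wV_0)\end{bmatrix}.$$

**Assumption 1.** The first row of $M_0$ is $[\sigma_e,0]$, and there are constants $C_M$, $C_W$ and $\rho\in(0,1)$ such that

$$\sum_{k\ge l}\|M_k\|\le C_M\rho^l,\qquad \sum_{k\ge l}\|W_k\|\le C_W\rho^l,\qquad l\ge0 .$$

**Assumption 2.** The components $\xi_1$ and $\xi_2$ are mutually independent iid sequences with zero mean and unit variance. For some $A>0$ and all integers $s\ge3$, $E|\xi_a(t)|^s\le s^{As}$, $a=1,2$.

Weyer and Campi (2002) take Gaussian noise and rational transfer functions of bounded order. All poles, and the zeros of $H_0$ and $V_0$, lie within a known radius $\eta<1$, and the numerator of $G_0$ is bounded. For any $\rho\in(\eta,1)$ this gives computable bounds on $\|M\|$ and $\|W\|$ on the circle of radius $\rho$. By Cauchy's estimate, these bounds divided by $1-\rho$ can serve as $C_M$ and $C_W$.

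Below we use only (2) and the two assumptions, so infinite-order systems and closed-loop data are also covered.

### 2.2. Model class

We use ARX models with $2n$ parameters. The predictor is $\phi^{\mathrm T}(t)\theta$, where

$$\phi(t)=[-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-n)]^{\mathrm T},$$

and the prediction error is $\varepsilon(t,\theta)=y(t)-\phi^{\mathrm T}(t)\theta$. No value of $\theta$ is assumed to describe the system exactly.

### 2.3. The identification criterion

Let $\theta^*$ minimise $E\varepsilon^2(t,\theta)$, and let $\hat\theta_N$ minimise $V_N(\theta)=N^{-1}\sum_{t=1}^N\varepsilon^2(t,\theta)$. Write

$$R=E\phi(t)\phi^{\mathrm T}(t),\qquad R_N=\frac1N\sum_{t=1}^N\phi(t)\phi^{\mathrm T}(t).$$

Since $\|W\|\le C_W$ on the unit circle, $R\ge C_W^{-2}I$, and $\theta^*$ is unique. An ellipsoid with centre $\hat\theta_N$ and shape $R_N$ corresponds to a threshold for the statistic

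$$T=\frac{N}{\sigma_e^2}(\hat\theta_N-\theta^*)^{\mathrm T}R_N(\hat\theta_N-\theta^*).\tag{3}$$

We shall compare $T$ with its white noise counterpart. Let $\mathbf e=[\xi_1(1),\dots,\xi_1(N)]^{\mathrm T}$. Let $X_m$ be the $N\times2m$ matrix with columns $[\xi_a(t-j)]_{t=1}^N$, where $a=1,2$ and $j=1,\dots,m$. Writing $P_U$ for the orthogonal projection onto the range of $U$, define

$$T_m^\circ=\|P_{X_m}\mathbf e\|^2 .\tag{4}$$

This is (3) for a model with $m$ lags when $G_0=0$ and $H_0=V_0=1$. For Gaussian noise its law depends on $N$ and $m$ only.

## 3. The main results

We first derive an ellipsoid that is valid for all $N$ and $n$. We then find the limit law of $T$ and use it to compute the coverage of this ellipsoid and of the classical one.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $L\ge0$ be an integer, let $0<\alpha<\delta<1$, and let $\tau\ge0$ satisfy $\Pr\{T^\circ_{n+L}\le\tau\}\ge1-\delta+\alpha$. Then*

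$$\Pr\left\{(\hat\theta_N-\theta^*)^{\mathrm T}R_N(\hat\theta_N-\theta^*)\le\frac{\sigma_e^2}{N}\left(\sqrt\tau+\sqrt{\frac{\omega(\tau+1)}{\alpha\lambda_{\min}(R_N)}}\right)^{2}\right\}\ge1-\delta,\tag{5}$$

*where*

$$\omega=2nC_M^2\left(3\rho^{2L}+2\beta C_M^2C_W^2\rho^{2n}\right),\qquad \beta=\max\{2,\,E\xi_1^4-1,\,E\xi_2^4-1\}.$$

*The bound is read as $+\infty$ if $R_N$ is singular.*

The prior knowledge about the dynamics enters only through $\omega$. Its first term is made negligible by a logarithmic number $L$ of extra lags. Its second term accounts for undermodelling and decays exponentially in $n$. Neither term involves $N$, so the bias of the model is not required to be small compared with $N^{-1/2}$.

When the noise law is known, as in the Gaussian case, $\tau$ can be simulated without losing the guarantee. Generate $J$ independent copies of $T^\circ_{n+L}$ and take the $\lceil(1-\delta+\alpha)(J+1)\rceil$th smallest, with $J$ large enough for it to exist. The condition on $\tau$ then holds by exchangeability, as in a Monte Carlo test (Dufour, 2006), and the proof below is unchanged.

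**Proof.** We begin with a deterministic inequality. Let $U=U_1+\Delta$ be matrices with $N$ rows, and suppose $\lambda=\lambda_{\min}(U^{\mathrm T}U/N)>0$. Let $P$ be an orthogonal projection with $PU_1=U_1$, and let $\mathbf b\in\mathbb R^N$. If $\|Ux\|=1$, then $\|x\|\le(N\lambda)^{-1/2}$ and

$$\begin{aligned}x^{\mathrm T}U^{\mathrm T}(\mathbf e+\mathbf b)&=(U_1x)^{\mathrm T}P\mathbf e+x^{\mathrm T}(\Delta^{\mathrm T}\mathbf e+U^{\mathrm T}\mathbf b)\\&\le(1+\|\Delta\|_F\|x\|)\|P\mathbf e\|+\|x\|\,\|\Delta^{\mathrm T}\mathbf e+U^{\mathrm T}\mathbf b\|,\end{aligned}$$

where $\|\cdot\|_F$ is the Frobenius norm. Maximising over $x$ and using Schwarz's inequality gives

$$\|P_U(\mathbf e+\mathbf b)\|\le\|P\mathbf e\|+\sqrt{\frac{Z(\|P\mathbf e\|^2+1)}{\lambda}},\qquad Z=\frac{\|\Delta\|_F^2+\|\Delta^{\mathrm T}\mathbf e+U^{\mathrm T}\mathbf b\|^2}{N}.\tag{6}$$

By Assumption 1, $\varepsilon(t,\theta)/\sigma_e=\xi_1(t)+b_\theta(t)$, where $b_\theta(t)$ is linear in $\xi(s)$, $s<t$. Hence $\theta^*$ minimises $Eb_\theta^2(t)$. Write $b=b_{\theta^*}$. The first row of $W_0$ is $[1/\sigma_e,0]$. Truncating the second identity in (2) therefore gives a $\theta$ with $b_\theta(t)=-[1,0]\sum_{k>n}W_kz(t-k)$, and so

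$$Eb^2(t)\le C_M^2C_W^2\rho^{2n}.\tag{7}$$

Let $\Phi$ have rows $\phi^{\mathrm T}(t)$, and let $\mathbf b=[b(t)]_{t=1}^N$. The normal equations give $T=\|P_\Phi(\mathbf e+\mathbf b)\|^2$.

Each entry of $\Phi^{\mathrm T}\mathbf b$ has zero mean, because $\phi(t)$ is uncorrelated with both $\varepsilon(t,\theta^*)$ and $\xi_1(t)$. It is a quadratic form in the variables $\xi_a(s)$ with matrix $Q=F_1^{\mathrm T}F_2$, where $F_1$ maps these variables to a column of $\Phi$ and $F_2$ maps them to $\mathbf b$. Its variance is at most

$$\beta\sum_iQ_{ii}^2+\sum_{i<j}(Q_{ij}+Q_{ji})^2\le\beta\|F_1\|^2\|F_2\|_F^2 .$$

Here $\|F_1\|\le C_M$ and $\|F_2\|_F^2=NEb^2(t)$. Thus

$$E\|\Phi^{\mathrm T}\mathbf b\|^2\le2nN\beta C_M^4C_W^2\rho^{2n}.\tag{8}$$

Next write $\Phi=\Phi_1+\Delta$, where $\Phi_1$ is obtained by replacing $z(t)$ with $\sum_{k\le L}M_k\xi(t-k)$. The columns of $\Phi_1$ lie in the range of $X_{n+L}$. Each entry of $\Delta$ has second moment at most $C_M^2\rho^{2L}$, and row $t$ of $\Delta$ depends only on $\xi(s)$, $s<t$. Hence

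$$E\|\Delta^{\mathrm T}\mathbf e\|^2=E\|\Delta\|_F^2\le2nNC_M^2\rho^{2L}.\tag{9}$$

Applying (6) with $U=\Phi$ and $P=P_{X_{n+L}}$, and using (8) and (9), we obtain

$$\sqrt T\le\sqrt{T^\circ_{n+L}}+\sqrt{\frac{Z(T^\circ_{n+L}+1)}{\lambda_{\min}(R_N)}},\qquad EZ\le\omega.\tag{10}$$

By Markov's inequality, the events $Z\le\omega/\alpha$ and $T^\circ_{n+L}\le\tau$ hold together with probability at least $1-\delta$. □

To judge the tightness of (5), we let $N\to\infty$ with

$$n\to\infty,\qquad \frac{n\log n}{N}\to0.\tag{11}$$

The system and the noise law may change with $N$, provided $C_M$, $C_W$, $\rho$ and $A$ stay fixed. All limits below are therefore uniform over the class.

**Theorem 2.** *There are numbers $\bar T=\bar T_{N,n}$, depending on $N$ and $n$ only, such that under Assumptions 1 and 2 and (11),*

$$\frac{T-\bar T}{2\sqrt n}\to\mathcal N(0,1)\quad\text{in distribution},\tag{12}$$

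$$\bar T=2n-\frac{n^2}{2N}+O\!\left(\frac nN+\frac{n^3}{N^2}\right).\tag{13}$$

*The limit (12) also holds with $T^\circ_m$ in place of $T$ if $m=n+o(\sqrt n)$. Moreover,*

$$\lambda_{\min}(R_N)\ge C_W^{-2}-o_p(1),\qquad \frac{V_N(\hat\theta_N)}{\sigma_e^2}=1-\frac{\bar T}{N}+o_p(n^{-1/2}).\tag{14}$$

**Proof.** Given in Appendix A.

Near the upper end of (11), $\bar T$ lies many standard deviations away from the chi-square mean $2n$. Changing the system or the noise law nevertheless moves the distribution of $T$ by a vanishing fraction of one standard deviation.

From now on $\delta\in(0,1)$ is fixed, $\Psi$ is the standard normal distribution function, and $x_\delta=\Psi^{-1}(1-\delta)$.

**Corollary 3.** *Let Assumptions 1 and 2 and (11) hold.*

(a) *Take $L=\lceil2\log n/\log(1/\rho)\rceil$ and $\alpha=\delta/(2n)$, and let $\tau$ be the $(1-\delta+\alpha)$-quantile of $T^\circ_{n+L}$. Then the probability in (5), which is never below $1-\delta$, tends to $1-\delta$.*

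(b) *Let $\tau_G$ be the $(1-\delta)$-quantile of $T_n^\circ$ for Gaussian noise. Whatever the actual noise law,*

$$\Pr\left\{(\hat\theta_N-\theta^*)^{\mathrm T}R_N(\hat\theta_N-\theta^*)\le\frac{\tau_G}{N-\tau_G}V_N(\hat\theta_N)\right\}\to1-\delta.$$

The ellipsoid in (b) is computed without knowledge of $C_M$, $C_W$, $\rho$ or $\sigma_e$.

**Proof.** By Theorem 2, both $\tau$ and $\tau_G$ equal $\bar T+2\sqrt n\,x_\delta+o(\sqrt n)$. In (a) we have $\omega/\alpha=O(n^{-2})$, so by (14) the threshold for $T$ is $\tau+O_p(1)$. In (b), again by (14), the threshold for $T$ is $\tau_G(1+o_p(n^{-1/2}))$. Both claims follow from (12). □

We now turn to the classical ellipsoid

$$N(\hat\theta_N-\theta)^{\mathrm T}R_N(\hat\theta_N-\theta)\le\chi\,\hat\sigma_\nu^2,\qquad \hat\sigma_\nu^2=\frac{NV_N(\hat\theta_N)}{N-\nu n},\tag{15}$$

where $\chi$ is the $(1-\delta)$-quantile of the chi-square law with $2n$ degrees of freedom. The usual choices are $\nu=0$ and $\nu=2$.

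**Theorem 4.** *Let Assumptions 1 and 2 and (11) hold, and fix $\nu$. The probability that (15) contains $\theta^*$ is*

$$\Psi\!\left(x_\delta+\left(\nu-\frac74+O\!\left(\frac nN\right)\right)\frac{n^{3/2}}{N}\right)+o(1).\tag{16}$$

*If $\hat\sigma_\nu^2$ is replaced by the true variance $\sigma_e^2$, then (16) holds with $\nu=2$. Consequently:*

(a) *With the true variance, or with any $\nu\ne7/4$, the coverage tends to $1-\delta$ if and only if $n=o(N^{2/3})$.*

(b) *If $n/N^{2/3}\to\infty$, the coverage tends to $0$ for $\nu<7/4$. It tends to $1$ for $\nu>7/4$ and for the true variance.*

(c) *With $\nu=7/4$, the coverage tends to $1-\delta$ whenever $n=o(N^{4/5})$.*

For example, if $n\sim N^{2/3}$, a nominal 95% ellipsoid has limiting coverage of about 46% for $\nu=0$ and 97% for $\nu=2$. In regression with exogenous regressors, $\nu=2$ would be correct. The difference comes from the term $-n^2/(2N)$ in (13). The proof of Lemma A.2 shows that this term arises because the regressors contain shifted copies of the noise $e$.

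**Proof.** By the central limit theorem, $\chi=2n+2\sqrt n\,x_\delta+o(\sqrt n)$. By (13) and (14),

$$\frac{\hat\sigma_\nu^2}{\sigma_e^2}=1+(\nu-2)\frac nN+O\!\left(\frac{n^2}{N^2}\right)+o_p(n^{-1/2}),$$

where the $O$-term is deterministic. Using (13) once more,

$$\frac{\chi\hat\sigma_\nu^2/\sigma_e^2-\bar T}{2\sqrt n}=x_\delta+\left(\nu-2+\frac14+O\!\left(\frac nN\right)\right)\frac{n^{3/2}}N+o_p(1).$$

For the true variance the term $\nu-2$ is absent. Since $\Psi$ is continuous, the distribution functions in (12) converge uniformly, and (16) follows. Statements (a)–(c) are read off from (16). □

## 4. Concluding remarks

We have shown that at high model orders the least-squares confidence ellipsoid can be calibrated on white noise. Prior bounds on the system are needed only to secure the guarantee for finite $N$, and their price is a logarithmic number of lags. The white noise threshold agrees with the chi-square threshold precisely when $n=o(N^{2/3})$.

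Theorem 1 also holds outside (11), but there we make no claim of tightness. For fixed $n$ the limit law under undermodelling depends on the system (Ljung, 1999, Chapter 9), and (5) can be very conservative. Whether universality persists when $n$ is proportional to $N$ is left open, as is the sharpness of the exponent $4/5$ in Theorem 4(c).

## Appendix A. Proof of Theorem 2

Section A.1 expands $T^\circ_m$ in a series, and Section A.2 writes the moments of its terms as sums over diagrams. Section A.3 bounds the terms, using the counting lemma of Appendix B, and Section A.4 evaluates the leading ones. Section A.5 proves the theorem for white data, and Section A.6 transfers it to general systems.

### A.1. Notation

Throughout, (11) holds, $n/2\le m\le2n$, $\gamma=m/N$ and $p=\lceil\log n\rceil+1$. Thus $p\gamma\to0$.

An *index* is a pair $i=(a,j)$, consisting of a channel $a$ and a lag $j$. We write $\psi_i(t)=\xi_a(t-j)$. Let $\mathcal I=\{1,2\}\times\{1,\dots,m\}$, and let $\mathbf 0$ denote the index $(1,0)$. For $i,i'\in\mathcal I\cup\{\mathbf 0\}$ put

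$$D_{ii'}=\frac1N\sum_{t=1}^N\big(\psi_i(t)\psi_{i'}(t)-E\psi_i(t)\psi_{i'}(t)\big).$$

Let $D=[D_{ii'}]_{i,i'\in\mathcal I}$ and $r=[D_{i\mathbf 0}]_{i\in\mathcal I}$. Then $X_m^{\mathrm T}X_m/N=I+D$ and $X_m^{\mathrm T}\mathbf e/N=r$. For $k\ge2$ define

$$Y_k=Y_k(m)=Nr^{\mathrm T}D^{k-2}r=N\sum_{i_1,\dots,i_{k-1}\in\mathcal I}D_{\mathbf 0i_1}D_{i_1i_2}\cdots D_{i_{k-1}\mathbf 0}.$$

We call the product in this sum a *chain*. If $\|D\|<1$, then

$$T_m^\circ=Nr^{\mathrm T}(I+D)^{-1}r,\qquad\Big|T^\circ_m-\sum_{k=2}^p(-1)^kY_k\Big|\le\frac{\|D\|^{p-1}}{1-\|D\|}\,Y_2.\tag{A.1}$$

### A.2. Expressions for the moments

Consider a product $\prod_{l=1}^KD_{i_li_l'}$, and expand factor $l$ as a sum over a time $t_l$. This factor has two *slots*: its tail $\psi_{i_l}(t_l)$ and its head $\psi_{i'_l}(t_l)$.

The expectation of a product of random variables is the sum, over all partitions of the variables, of the product of the joint cumulants of the blocks (Leonov & Shiryaev, 1959). Here singleton blocks contribute zero. By inclusion–exclusion, the centring in $D_{ii'}$ removes exactly those partitions in which the two slots of some factor form a block. We call the remaining partitions of the $2K$ slots *diagrams*.

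By independence, the cumulant of a block $B$ vanishes unless all its slots are the same variable $\xi_a(s_B)$. In that case it equals $1$ if $|B|=2$. For $|B|\ge3$, Assumption 2 and the formula for cumulants in terms of moments bound its modulus by $|B|^{(A+2)|B|}$. Put

$$\kappa(\pi)=\prod_{B\in\pi,\ |B|\ge3}|B|^{(A+2)|B|}.$$

Regard a diagram $\pi$ as a multigraph whose vertices are the blocks and whose edges are the $K$ factors. Let it have $v$ vertices and $c$ components. Every vertex has degree at least two, and every component has at least two edges. Hence

$$v\le K,\qquad K-c\ge\lceil K/2\rceil.\tag{A.2}$$

Equality $v=K$ holds exactly when $\pi$ is a pairing.

Let edge $l$ run from block $B_l$ to block $B_l'$, and let $j_l$ and $j'_l$ be the lags of its tail and head. A term can be non-zero only if $t_l-j_l=s_{B_l}$ and $t_l-j_l'=s_{B_l'}$ for all $l$. This has two consequences.

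1. Given the lags, one time in each component determines the others. There are thus at most $N^c$ choices of times.
2. The vector of differences $d_l=j_l'-j_l$ lies in the linear space $\mathcal L_\pi=\{(s_{B_l}-s_{B'_l})_{l=1}^K:s\in\mathbb R^v\}$, which has dimension $v-c$.

An affine space of dimension $h$ contains at most $m^h$ points with all coordinates in $\{1,\dots,m\}$. All our sums have at most $K$ free indices, and hence at most $2^K$ choices of channels. Therefore, if the free lags are confined to an affine space of dimension at most $v-c+b$, the contribution of $\pi$ to $\sum E\prod_lD_{i_li'_l}$ has modulus at most

$$m^b\,\Omega(\pi),\qquad \Omega(\pi)=2^K\kappa(\pi)N^{c-K}m^{v-c}=2^K\kappa(\pi)\gamma^{K-c}m^{v-K}.\tag{A.3}$$

### A.3. Bounds on the terms of the series

Let $E_G$ denote expectation under Gaussian noise.

**Lemma A.1.** *We have $\|D\|\to0$ in probability. There is a constant $C$, depending only on $A$, such that for large $N$ and $3\le k\le p$,*

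$$|EY_k|\le N(Ck\gamma)^{\lceil k/2\rceil},\tag{A.4}$$

$$|EY_k-E_GY_k|\le g_k,\tag{A.5}$$

$$|EY_k(m)-EY_k(m-1)|\le g_k,\tag{A.6}$$

$$\operatorname{Var}Y_k\le mg_k^2,\tag{A.7}$$

*where $g_k=k\gamma^{-1}(Ck\gamma)^{k/2}$. Moreover, $\sum_{k=3}^pg_k\to0$ uniformly in $m$.*

**Proof.** We use Lemma B.1 with $K\le2p$. Its conditions hold for large $N$.

In $\operatorname{tr}D^K$ the differences $d_l$ determine the lags up to a common shift, so (A.3) applies with $b=1$. Taking $K=2p$ and using (A.2) and (B.1),

$$E\|D\|^{2p}\le E\operatorname{tr}D^{2p}\le m(2C_0p\gamma)^p.$$

Since $m^{1/p}$ is bounded and $p\gamma\to0$, it follows that $\|D\|\to0$ in probability.

A chain starts at lag zero, so the linear map from its free lags to $d$ is injective. Thus (A.3) applies with $b=0$, and (B.1) gives (A.4).

The contribution of a pairing does not depend on the noise law, and under Gaussian noise only pairings contribute. So $EY_k-E_GY_k$ is the contribution of the diagrams with $v<K$. By (B.2) its modulus is at most $(N/m)(C_0k\gamma)^{k/2}$, which gives (A.5).

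The difference in (A.6) consists of the terms in which at least one of the $k-1$ free lags equals $m$. Fix which one. The lags lie in a linear space of dimension at most $v-c$, and the hyperplane on which the chosen lag equals $m$ does not contain the origin. Their intersection is therefore empty or has dimension at most $v-c-1$. Now (A.3) with $b=-1$ and (B.1) give (A.6).

Finally, $\operatorname{Var}Y_k$ is $N^2$ times the contribution of those diagrams on two chains, with $K=2k$, in which some block meets both chains. Suppose such a diagram is a pairing. Then some block $B$ contains exactly one slot of the first chain, so $s_B$ has coefficient $\pm1$ in $d_1+\dots+d_k$. This functional is therefore not identically zero on $\mathcal L_\pi$. It vanishes for all actual lags, because the chain starts and ends at lag zero. Hence (A.3) applies with $b=-1$. For the diagrams that are not pairings we use $b=0$ and (B.2). Altogether,

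$$\operatorname{Var}Y_k\le2N^2m^{-1}(2C_0k\gamma)^k,$$

which gives (A.7) with $C=2C_0$.

The last claim follows from $g_k\le Ck^2(Cp\gamma)^{k/2-1}$. □

### A.4. The leading terms

**Lemma A.2.** *We have $EY_2=2m$, and*

$$E_GY_3=\frac{5m^2}{N}+O(\gamma+N\gamma^3),\qquad E_GY_4=\frac{9m^2}{2N}+O(\gamma+N\gamma^3).$$

**Proof.** The first claim follows from $NErr^{\mathrm T}=I$. For the other two we enumerate the pairings. Whenever the lags and channels are compatible with a pairing, the times within a component differ by fixed amounts of size $O(m)$. There are then $N^c(1+O(\gamma))$ choices of times. If $k-c=2$, each compatible choice of indices therefore contributes $N^{-1}(1+O(\gamma))$ to $E_GY_k$. Write $i_l=(a_l,j_l)$.

For $k=3$ we have $d=(j_1,\,j_2-j_1,\,-j_2)$, and every pairing that is a diagram is a triangle. Traverse the edges in the order $1,2,3$. Each is traversed forwards or backwards, which gives eight triangles, with the constraints $\pm d_1\pm d_2\pm d_3=0$.

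- If the signs are not all equal, some $d_l$ vanishes. This leaves $O(m)$ choices of indices.
- If all edges are traversed forwards, there is no constraint on lags or channels. This gives $4m^2$ choices.
- If all are traversed backwards, the tail of each edge is paired with the head of the next. The lags are free, but $a_1=a_2=1$. This gives $m^2$ choices.

The formula for $E_GY_3$ follows.

For $k=4$, the pairings with $c=1$ contribute $O(N\gamma^3)$ by (A.3). If $c=2$, the edges form two double edges, and $d=(j_1,\,j_2-j_1,\,j_3-j_2,\,-j_3)$. A double edge $\{l,l'\}$ imposes $d_l=d_{l'}$ if its edges are parallel, and $d_l=-d_{l'}$ if they are opposite. Since also $\sum_ld_l=0$, there are only $O(m)$ choices unless both double edges are opposite. Three cases remain.

- The matching $\{1,2\},\{3,4\}$ requires $j_2=0$, which is impossible.
- The matching $\{1,4\},\{2,3\}$ requires $i_1=i_3$. This gives $4m^2$ choices.
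- The matching $\{1,3\},\{2,4\}$ requires $j_2=j_1+j_3$ and $a_1=a_2=a_3=1$. This gives $m(m-1)/2$ choices.

The formula for $E_GY_4$ follows. □

The variable $Y_2$ is a two-channel portmanteau statistic. Asymptotic normality of such statistics is known, see e.g. Hong (1996). We include a proof of the version needed here.

**Lemma A.3.** *$(Y_2-2m)/(2\sqrt m)\to\mathcal N(0,1)$ in distribution.*

**Proof.** Fix $s\ge2$. Contributions factorise over groups of chains that share no block. The $s$th cumulant of $Y_2$ is therefore $N^s$ times the contribution of those diagrams on $s$ chains that link all the chains together.

Chain $l$ has one free lag $j_l\ge1$ and two edges, with differences $\pm j_l$. Diagrams with a loop thus contribute zero, and we discard them. Every cycle imposes a linear relation on $j_1,\dots,j_s$. Let $h$ be the rank of these relations. Since $c\le s$, the diagram contributes

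$$O(N^{c-s}m^{s-h})=O(m^{c-h})$$

to the cumulant.

For $s=2$, the diagrams with $c=1$ give $O(m^2/N)$. Those with $c=2$ consist of two double edges and sum to $2\|NErr^{\mathrm T}\|_F^2=4m$. Hence $\operatorname{Var}Y_2=4m(1+o(1))$.

For $s\ge3$ we show that $c-h<s/2$. This is clear if $c=1$, so let $c\ge2$. Call a component *active* if one of its cycles gives a non-trivial relation. Let there be $c_1$ active and $c_0$ inactive components.

Choose one non-trivial relation from each active component. The resulting matrix has $c_1$ non-zero rows and at most two non-zero entries in each column. Every row has a non-zero entry in some column of a column basis, so $h\ge c_1/2$.

Since all chains are linked, an inactive component contains an edge whose partner in its chain lies in another component. This edge lies on no cycle, for such a cycle would give a non-trivial relation. It is therefore a bridge. All degrees are at least two, so there is a cycle on each side of the bridge, and the component has at least five edges. Hence $5c_0+2c_1\le2s$, and

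$$c-h\le c_0+c_1/2\le s/2.$$

The last inequality is strict unless $c_0=0$ and $c_1=s$. In that case every component is a double edge, and imposes $j_l=\pm j_{l'}$ on the chains it meets. As all chains are linked, $h\ge s-1$, and $c-h\le1<s/2$.

Thus all cumulants of $Y_2/\sqrt m$ of order $s\ge3$ tend to zero, and the method of moments completes the proof. □

### A.5. White data

Define

$$\bar T=\sum_{k=2}^p(-1)^kE_GY_k(n),$$

which depends on $N$ and $n$ only. By (A.4),

$$\sum_{k=5}^p|E_GY_k|\le N\sum_{k\ge5}(Ck\gamma)^3(Cp\gamma)^{\lceil k/2\rceil-3}=O(N\gamma^3).$$

Together with Lemma A.2, this proves (13).

Now let $m=n+o(\sqrt n)$. Since $\|D\|\to0$ in probability, $p-1\ge\log n$ and $EY_2=2m$, the remainder in (A.1) is $O_p(1)$. By (A.7) and Minkowski's inequality,

$$\sum_{k=3}^p(-1)^k(Y_k-EY_k)=o_p(\sqrt n).$$

By (A.5), (A.6) and $EY_2=2m$,

$$\sum_{k=2}^p(-1)^kEY_k(m)=\bar T+O(|m-n|)+o(1).$$

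Hence $T_m^\circ-\bar T=Y_2-2m+o_p(\sqrt n)$, and Lemma A.3 gives

$$\frac{T_m^\circ-\bar T}{2\sqrt n}\to\mathcal N(0,1).\tag{A.8}$$

### A.6. General systems

Take $L=\lceil2\log n/\log(1/\rho)\rceil$. Then $\rho^L\le n^{-2}$, $\omega=O(n^{-3})$ and $L=o(\sqrt n)$. We use the notation of the proof of Theorem 1.

First we bound $\lambda_{\min}(R_N)$. We have $\Phi_1=X_{n+L}\Gamma$ for a deterministic matrix $\Gamma$. For a unit vector $x$, the number $\|\Gamma x\|$ is the standard deviation of an entry of $\Phi_1x=\Phi x-\Delta x$. Hence

$$\|\Gamma x\|\ge\sqrt{x^{\mathrm T}Rx}-\sqrt{2n}\,C_M\rho^L\ge C_W^{-1}-o(1).$$

By Lemma A.1, the smallest singular value of $X_{n+L}/\sqrt N$ tends to one in probability. By (9), $\|\Delta\|_F/\sqrt N\to0$ in probability. The first part of (14) follows.

Since $T^\circ_{n+L}=O_p(n)$, inequality (10) now gives

$$\sqrt T\le\sqrt{T^\circ_{n+L}}+O_p(1/n).\tag{A.9}$$

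In particular, $T=O_p(n)$.

For the reverse inequality, write $X_{n-L}=X'+\Delta'$, where $X'$ is obtained by replacing $\xi(t)$ with $\sum_{k\le L}W_kz(t-k)$. The columns of $X'$ lie in the range of $\Phi$. As in (9),

$$E\|\Delta'^{\mathrm T}\mathbf e\|^2=E\|\Delta'\|_F^2\le2nNC_M^2C_W^2\rho^{2L}.$$

Apply (6) with $U=X_{n-L}$, $P=P_\Phi$ and the zero vector in place of $\mathbf b$. By Lemma A.1, $\lambda\to1$ in probability, so

$$\sqrt{T^\circ_{n-L}}\le\|P_\Phi\mathbf e\|+O_p(n^{-3/2})\sqrt{\|P_\Phi\mathbf e\|^2+1}.$$

By (8),

$$\|P_\Phi\mathbf e\|\le\sqrt T+\frac{\|\Phi^{\mathrm T}\mathbf b\|}{\sqrt{N\lambda_{\min}(R_N)}}=\sqrt T+O_p(\sqrt n\,\rho^n).$$

Combining these two bounds with (A.9) and squaring,

$$T^\circ_{n-L}-o_p(1)\le T\le T^\circ_{n+L}+o_p(1).$$

By (A.8), both outer terms have the same limit law, which proves (12).

Finally, $NV_N(\hat\theta_N)/\sigma_e^2=\|\mathbf e+\mathbf b\|^2-T$. By (7) and Chebyshev's inequality,

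$$\frac{\|\mathbf e+\mathbf b\|^2}{N}=1+O_p(N^{-1/2}+\rho^n).$$

By (12), $T/N=\bar T/N+O_p(\sqrt n/N)$. Both error terms are $o_p(n^{-1/2})$, which proves the second part of (14). □

## Appendix B. Counting diagrams

**Lemma B.1.** *There are constants $C_0$ and $m_0$, depending only on $A$, with the following property. If $m\ge m_0$, $2\le K\le3\log m$, $2K\gamma\le1$ and $h\ge K/2$, then the diagrams with $K$ edges satisfy*

$$\sum_{\pi:\ K-c\ge h}\Omega(\pi)\le(C_0K\gamma)^h,\tag{B.1}$$

$$\sum_{\pi:\ K-c\ge h,\ v<K}\Omega(\pi)\le\frac1m(C_0K\gamma)^h.\tag{B.2}$$

**Proof.** Put $x=1/(2K)$. If $K-c\ge h$, then

$$\gamma^{K-c}\le(2K\gamma)^hx^{K-c}.\tag{B.3}$$

Consider first all pairings $\sigma$ of the $2K$ slots, with loops allowed. A pairing of $l+1$ edges arises in a unique way from a pairing of the first $l$ edges. The new edge either forms a loop of its own, or is inserted at one of the $l$ vertices in one of two directions. Only the first option creates a component. Thus

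$$\sum_\sigma x^{K-c(\sigma)}=\prod_{l=0}^{K-1}(1+2lx)\le2^K.\tag{B.4}$$

Now let $\pi$ be a diagram with $K-v=g$, and call a block *large* if it has at least three slots. Since $\sum_B(|B|-2)=2g$, there are at most $2g$ large blocks, and together they contain at most $6g$ slots. Hence $\kappa(\pi)\le(2K)^{6(A+2)g}$.

Each component has an even number of slots in large blocks. Pair these slots arbitrarily within each component, and keep the other blocks. The result is a pairing $\sigma$ with $c(\sigma)\ge c(\pi)$, so that $x^{K-c(\pi)}\le x^{K-c(\sigma)}$.

The diagram $\pi$ is determined by $\sigma$ and the list of its large blocks. Using one extra symbol as a separator and for padding, this list can be written as a word of length $8g$ in $2K+1$ symbols. With $\Lambda=(2K+1)^{6A+20}$, (B.4) therefore gives

$$\sum_{\pi:\ K-v=g}\kappa(\pi)x^{K-c(\pi)}\le2^K\Lambda^g.$$

By (A.3) and (B.3),

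$$\sum_{\pi:\ K-c\ge h,\ K-v=g}\Omega(\pi)\le4^K(2K\gamma)^h(\Lambda/m)^g.$$

Choose $m_0$ so that $\Lambda\le m/2$ whenever $m\ge m_0$ and $K\le3\log m$. The sum of $(\Lambda/m)^g$ is then at most $2$ over $g\ge0$, and at most $2\Lambda/m$ over $g\ge1$. Finally, $2\Lambda4^K\le C_1^K\le C_1^{2h}$ for a constant $C_1\ge1$ depending only on $A$. Both claims follow with $C_0=2C_1^2$. □
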